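\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{pro}{Proposition}
\theoremstyle{definition}
\newtheorem{re}{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal{M}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\large\bf OPTIMAL INTERMEDIATE EFFICIENCY}
\centerline{\large\bf UNDER HEAVY-TAILED ALTERNATIVES}

\begin{quotation}
\noindent{\bf Abstract.} We find the smallest sample size with which any test for uniformity can detect a local contamination having finitely many non square integrable poles at unknown points. One data driven test attains it, with the exact constant, for all regularly varying poles and all significance levels tending to 0. The same test is as efficient as the Neyman-Pearson test under all square integrable alternatives. For a pole $|t-\tau|^{-r}$ and the level $N^{-c}$, the best possible efficiency drops from 1 to $c/(1+c)$ at $r=1/2$. No rearrangement invariant class larger than $L_2$ admits a test of positive efficiency. At a fixed level, the optimal power against a critical pole is given by Gaussian multiplicative chaos.
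\end{quotation}

\section{Introduction and testing problem}\label{S1}

We study tests for uniformity under local contamination alternatives. We compare them by Kallenberg's intermediate efficiency \cite{Ka,ILC}, the limiting ratio of the sample sizes needed for a given power when the level tends to 0 and the alternative approaches the null distribution.

Inglot \cite{I19} proved that the efficiency of the Kolmogorov-Smirnov (KS) test with respect to the Neyman-Pearson (NP) test is positive when the contaminating density is square integrable, and is zero when it has a pole of order $t^{-r}$, $1/2\le r<1$. The NP test, however, knows the alternative. It is therefore natural to ask how much of the loss is due to the KS statistic and how much is unavoidable.

Two earlier results bear on this question. Inglot and Ledwina \cite{IL} showed that data driven Neyman tests, built on orthogonal expansions in $L_2$, have efficiency 1 for a large set of alternatives. For some heavy-tailed alternatives, \'Cmiel et al.\ \cite{CIL} showed that an Eicker-Jaeschke test is infinitely more efficient than the KS test, in a weak version of the notion. As far as we know, neither an optimal test nor the best attainable efficiency was known for heavy tails.

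We give both (Theorem \ref{thm1}). For one pole at an unknown point and the level $\alpha$, the optimal sample size is asymptotically
$$\inf_{0<\delta<1}\ \frac{\log(1/\alpha)+\log(1/\delta)}{\mbox{Kullback-Leibler information at distance more than $\delta$ from the pole}}.$$
For regularly varying poles it is attained by a single test, which knows neither their number, nor their positions, nor their exponents. We also show that $L_2$ is a boundary for all tests, and not only for the KS test (Theorem \ref{thm2}). Finally, we find the limiting optimal power at a fixed level (Theorem \ref{thm3}). We do not use moderate deviations of the NP statistic, which may fail for unbounded densities \cite{I20}.\\

Identify $[0,1)$ with the circle $\T$. Differences of points are represented in $[-1/2,1/2)$. Let $X_1,\dots,X_N$ be independent with a distribution $P$ on $\T$, and let $P_0$ be the uniform distribution. We test $H_0:P=P_0$ against alternatives with densities
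\begin{equation}\label{1.1}
p(t)=1-\theta_n+\theta_nf(t),
\end{equation}
where $f$ is a fixed density, different from the uniform one. The sequences $\theta_n\to0$ and $\alpha_n\to0$ are arbitrary and unrelated. We put $L_n=\log(1/\alpha_n)$ and usually drop the index $n$.

A test $\psi$ assigns to each $N$ and $n$ a critical function of level $\alpha_n$. Fix $\beta\in(0,1)$. Let $N_n(\psi)$ be the least integer such that the power of $\psi$ under (\ref{1.1}) is at least $\beta$ for all $N\ge N_n(\psi)$. The efficiency of $\psi$ with respect to the NP test is the limit of $N_n(NP)/N_n(\psi)$. Our bounds on sample sizes come from powers tending to 0 or to 1. Hence $\beta$ may also vary in a compact subset of $(0,1)$, as it does in \cite{I19}.

We now define the test. For an integrable function $v>-1$ and a number $u>-1$ set
$$\Lambda(v)=\sum_{l=1}^N\log(1+v(X_l))-N\int v,\qquad H(u)=(1+u)\log(1+u)-u.$$
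Since $1+y\le e^y$, we have $E_0e^{\Lambda(v)}\le1$. We use a countable family of functions $v$, called templates, with weights $\pi(v)$. Put $w_m=1/((m+1)(m+2))$ for $m\ge0$. Fix positive numbers $\nu(b,\rho,t_0)$ summing to 1 over the rational triples $b>0$, $0\le\rho<1$, $0<t_0\le1/4$.

\begin{itemize}
\item Let $a_0,a_1,\dots$ be bounded functions forming a dense subset of $\{a:\int a=0,\ \int a^2=1\}$ in $L_2$. Each function $a_l\sqrt{m/N}$ with supremum norm at most $1/2$ is a template of weight $w_lw_m$.
\item A {\it piece} of energy $m\in\{0,1,\dots\}$ on an interval $B$ is the function $u(t)=ht^{-\rho}{\bf1}_B(t)$, with $h\ge0$ determined by $N\int H(u)=m$.
\item A {\it flank} is a sum of $J\ge0$ pieces with a common $\rho$ and energies $m_1,\dots,m_J$, placed on the blocks $(t_0e^{-jb},t_0e^{-(j-1)b}]$, $j\le J$. Its weight is $\frac12\nu(b,\rho,t_0)w_J\prod_jw_{m_j}$. A single piece of energy $m$ on $(l/N,t_0]$, with an integer $1\le l<Nt_0$, is also a flank, of weight $\frac12\nu(1,\rho,t_0)w_lw_m$.
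\item A {\it spike} is a function $u_+(t-\sigma)+u_-(\sigma-t)$, where $u_\pm$ are flanks and $\sigma\in\T$ is a multiple of $2^{-d}$, $d\ge0$. Its weight is $2^{-d}w_d$ times the weights of $u_+$ and $u_-$. A sum of $k$ spikes is a template, of weight $w_k$ times the product of their weights.
\end{itemize}
Different descriptions count as different templates. The weights of all templates sum to at most 2. The test $T$ rejects $H_0$ when
\begin{equation}\label{1.2}
T_N=\sup_v\{\Lambda(v)-\log(2/\pi(v))\}>\log(1/\alpha).
\end{equation}
By Markov's inequality it has level $\alpha$ for every $N$. Penalizing a likelihood by a code length is a classical idea, see Barron and Cover \cite{BC}. The statistic is designed for the theory, and we make no claim about its small sample behaviour.

Section \ref{S2} treats poles at unknown points, Section \ref{S3} full efficiency, and Section \ref{S4} fixed levels. Sections \ref{S5}--\ref{S8} contain the proofs. We write $x_n\sim y_n$ if $x_n/y_n\to1$. Constants $C$ may change from line to line and never depend on $n$, $N$ or $\theta$.

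\section{Heavy tailed case}\label{S2}

A {\it pole} is a function $\phi:[-1/2,1/2]\setminus\{0\}\to[0,\infty)$ such that $\phi\notin L_2$, each of its two sides is either zero or unbounded, and for some $r<1$
\begin{equation}\label{2.1}
\phi(t)\le\phi(zt)\le Cz^{-r}\phi(t),\qquad0<z\le1.
\end{equation}
It is {\it regular} if each nonzero side is regularly varying at 0. For $k\ge1$ and $\tau\in\T^k$ we take in (\ref{1.1}) the density
\begin{equation}\label{2.2}
f_\tau(t)=g(t)+\sum_{i=1}^kf_i(t-\tau_i).
\end{equation}
Here $g,f_i\ge0$, $g\in L_2$, and there are poles $\phi_i$ such that $|f_i-\phi_i|\le\eta\phi_i+C_\eta$ for every $\eta>0$. We write $p_\tau$, $P^\tau$ and $E^\tau$ for the density (\ref{1.1}), the law of the sample and the expectation.

A regularly varying function with index in $(-1,0)$ is asymptotically equivalent to one satisfying (\ref{2.1}), see \cite[Section 1.5]{BGT}. So (\ref{2.2}) allows different exponents and arbitrary slowly varying factors on each side of each pole. The densities $(1-r)t^{-r}$, $r\ge1/2$, of \cite{I19} correspond to $k=1$ and $\tau=0$.

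For $x\in[0,\infty)^k$ put $\|x\|=x_1+\dots+x_k$ and
$$I_i(x_i)=\int_{|t|>e^{-x_i}}H(\theta\phi_i(t))\,dt,\qquad I(x)=\sum_{i=1}^kI_i(x_i),\qquad I(\infty)=\sum_{i=1}^kI_i(\infty).$$
We begin with the sample size of the benchmark.

\begin{pro}\label{pro1}
If $f=f_\tau$ and the $\tau_i$ are distinct, then $N_n(NP)\sim L/I(\infty)$. If $f\in L_2$, then $N_n(NP)\sim2L/(\theta^2\|f-1\|_2^2)$.
\end{pro}

When $\tau$ is unknown, the right quantity is
\begin{equation}\label{2.3}
N_n^*=\inf_{x\in[0,\infty)^k}\frac{L+\|x\|}{I(x)}.
\end{equation}

\begin{thm}\label{thm1}
Consider the alternatives (\ref{1.1}), (\ref{2.2}) with any $\theta_n\to0$ and $\alpha_n\to0$.

(i) Let $\psi$ be any test. It may depend on everything except $\tau$. For each $\eps\in(0,1)$, the Lebesgue measure of the set of $\tau$ for which $N_n(\psi)\le(1-\eps)N_n^*$ tends to 0.

(ii) If the poles are regular, then $\limsup_nN_n(T)/N_n^*\le1$ for every $\tau$.

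(iii) For arbitrary poles and every $\tau$, $\limsup_nN_n(T)/N_n^*$ is bounded by an absolute constant. Moreover, for each $\eps>0$ there is a test $\psi$, depending on $\theta_n$ and the $f_i$ but not on $\tau$, with $\limsup_nN_n(\psi)/N_n^*\le1+\eps$ for every $\tau$.
\end{thm}

Theorem \ref{thm1} is proved in Section \ref{S5} and Proposition \ref{pro1} in Section \ref{S6}. Together they show that the best attainable efficiency is asymptotically
\begin{equation}\label{2.4}
{\cal E}_n=\sup_x\frac{L}{L+\|x\|}\cdot\frac{I(x)}{I(\infty)},
\end{equation}
in the sense of convergence in measure with respect to $\tau$. For regular poles $T$ attains it.\\

\noindent{\bf Example 1.} Let $\phi_i(t)=c_{i\pm}|t|^{-r}$ for $\pm t>0$, where $1/2\le r<1$. Put $c_i=c_{i+}^{1/r}+c_{i-}^{1/r}$, order the poles so that $c_1\ge\dots\ge c_k$, and let $y=r^{-1}\log(1/\theta)$. A change of variables gives
\begin{equation}\label{2.5}
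I_i(\infty)\sim c_i\theta^{1/r}\int_0^\infty H(u^{-r})\,du\quad(r>1/2),\qquad I_i(\infty)\sim c_i\theta^2y/2\quad(r=1/2),
\end{equation}
and $I_i((1+\eps)y)\sim I_i(\infty)$ for each $\eps>0$. Also, uniformly in $z\ge0$,
$$I_i(z)\le(1+o(1))I_i(\infty)\min\{1,z/y\}.$$
For $r=1/2$ this follows from $H(u)\le u^2/2$, $u\ge0$. For $r>1/2$ the same inequality gives $I_i(z)\le Ce^{-(2r-1)(y-z)}I_i(\infty)$, which suffices because $I_i(z)=0$ for $z\le\log2$.

A ratio of affine functions on the cube $[0,y]^k$ is maximal at a vertex. Moreover $N=N_n(NP)$ satisfies $\log N=\log L+y(1+o(1))$. Therefore
$${\cal E}_n\sim\max_{1\le m\le k}\ \frac{L}{L+m\log N}\cdot\frac{c_1+\dots+c_m}{c_1+\dots+c_k}.$$
For one pole and $\alpha=N^{-c}$ the optimal efficiency is $c/(1+c)$, whatever $r\in[1/2,1)$. For $r<1/2$ it is 1, by Theorem \ref{thm2} below. If $\alpha$ tends to 0 more slowly than every power of $N$, then all tests share the zero efficiency of the KS test. If it tends to 0 faster than every power, then $T$ is fully efficient.\\

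\noindent{\bf Example 2.} Let $k=1$ and $\phi_1(t)=|t|^{-1/2}\log^{(q-1)/2}(e/|t|)$, where $0<q<1$. Then $I(x)\le\theta^2x^q/q$, with asymptotic equality when $x\to\infty$ and $x\le\log(1/\theta)$. If $L=o(\log(1/\theta))$, the choice $x=qL/(1-q)$ is asymptotically optimal and
$$N_n^*\sim\theta^{-2}\left(\frac{qL}{1-q}\right)^{1-q}.$$
Here it is optimal to ignore the tip of the pole, although the tip carries almost all the information.

\begin{re}
A price $\log(1/\delta)$ for the unknown position of a bump of width $\delta$ is familiar from multiscale testing, see D\"umbgen and Spokoiny \cite{DS} and, for densities, Rivera and Walther \cite{RW}. Such a bump lives on one scale. A pole may spread its information over an unbounded number of scales, and the likelihood ratios of different positions are then dependent on all of them. Our lower bound handles this by size-biasing and fractional moments, tools from the theory of cascades and branching processes \cite{KP,LPP}. A related detection problem on a tree was solved by Arias-Castro et al.\ \cite{ACHZ}.
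\end{re}

\section{Square integrable case and full efficiency}\label{S3}

A density $f^*$ is a {\it rearrangement} of $f$ if $f^*(X_1)$ and $f(X_1)$ have the same law under $P_0$. The number $N_n(NP)$ is the same for $f$ and $f^*$.

\begin{thm}\label{thm2}
Let $\theta_n\to0$ and $\alpha_n\to0$ be arbitrary.

(i) If $f\in L_2$, then $N_n(T)\sim N_n(NP)$.

(ii) The same holds for (\ref{2.2}) with $k=1$, $\tau=0$ and $\phi_1(t)=c_\pm|t|^{-r}$, $1/2\le r<1$.

(iii) For every density $f\notin L_2$ and every test $\psi$ there is a rearrangement of $f$, not depending on $n$, under which $N_n(NP)/N_n(\psi)\to0$.
\end{thm}

Section \ref{S7} contains the proof.

\begin{re}
Part (i) is in the spirit of \cite{IL}. Its role is to show that optimality under heavy tails costs nothing in $L_2$. By (i) and (ii), $T$ has efficiency 1 against all the densities $(1-r)t^{-r}$, $0<r<1$, considered in \cite{I19}. Part (ii) also shows that exceptional positions $\tau$ must be allowed in Theorem \ref{thm1}(i).
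\end{re}

\begin{re}
It is well known that every test is weak against some rapidly oscillating alternatives, cf.\ Janssen \cite{Ja}. By (i) and (iii), this affects the intermediate efficiency exactly when $f\notin L_2$. In particular, Theorem \ref{thm1} needs some assumption on the shape of the singularities.
\end{re}

\section{Fixed significance level}\label{S4}

The likelihood ratio for a uniformly distributed $\tau$ is
\begin{equation}\label{4.1}
\bar Z_N=\int_{\T^k}Z_\sigma\,d\sigma,\qquad Z_\sigma=\prod_{l=1}^Np_\sigma(X_l).
\end{equation}
In this section $k=1$, $g=0$, $f=f_1$ and $\phi=\phi_1$. Let $\beta_N(\alpha)$ be the largest power that a test of level $\alpha\in(0,1)$ can guarantee for all $\tau$. By rotation invariance it is attained by the test based on $\bar Z_N$. Suppose that $\sqrt N\theta\to s\in(0,\infty)$ and put
$$\kappa=s^2\limsup_{x\to\infty}\frac1{2x}\int_{|t|>e^{-x}}\phi^2(t)\,dt.$$
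For $\phi(t)=c_\pm|t|^{-1/2}$ we have $\kappa=s^2(c_+^2+c_-^2)/2$.

Let $\hat f(l)$ be the Fourier coefficients of $f$, and let $\xi_1,\xi_2,\dots$ be independent standard complex Gaussian variables, $E|\xi_l|^2=1$. Set
$$G_m(t)=2s\,{\rm Re}\sum_{l=1}^m\hat f(l)\xi_le^{-2\pi ilt},\qquad\M_m=\int\exp\{G_m(t)-\tfrac12EG_m^2(t)\}\,dt.$$
The positive martingale $\M_m$ converges to a limit $\M$, the total mass of a Gaussian multiplicative chaos \cite{Kh}.

\begin{thm}\label{thm3}
If $\kappa>1$, then $\beta_N(\alpha)\to1$. If $\kappa<1$, then $E\M=1$, $\bar Z_N$ converges in distribution to $\M$ under $H_0$, and
$$\beta_N(\alpha)\to\inf_{y>0}\{\alpha y+E(\M-y)_+\}<1.$$
\end{thm}

We prove this in Section \ref{S8}.\\

\noindent{\bf Example 3.} The function $f(t)=1+\sum_{l\ge1}l^{-1/2}\cos2\pi lt$ is a density, continuous off 0, and $f(t)\sim|t|^{-1/2}/2$ as $t\to0$ \cite[Ch.\ V, \S\S1--2]{Zy}. Here $\kappa=s^2/4$, and the covariance of $G_m$ tends to $-2\kappa\log|e^{2\pi it}-e^{2\pi it'}|$. For this field and $\kappa<1$, the Fyodorov-Bouchaud formula, proved by Remy \cite[Theorem 1.1]{Re}, says that $\M$ has the law of $Y^{-\kappa}/\Gamma(1-\kappa)$ with $Y$ standard exponential. Hence
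\begin{equation}\label{4.2}
\beta_N(\alpha)\to\frac1{\Gamma(1-\kappa)}\int_0^{-\log(1-\alpha)}y^{-\kappa}e^{-y}\,dy.
\end{equation}
The right side tends to 1 as $\kappa\uparrow1$. The optimal power is nondecreasing in the sample size, so in this example the limit is 1 for $\kappa=1$ too.

\begin{center}
{\small{\sc Table 1.} Limiting optimal power (in \%) in Example 3, $\alpha=0.05$.}\\[2mm]
\begin{tabular}{c|ccccc}
$\kappa$&0.25&0.5&0.75&0.9&$\ge1$\\ \hline
power&11.5&25.1&52.0&77.7&100
\end{tabular}
\end{center}

\begin{re}
Davis and Monroe \cite{DM} studied a randomly started signal $t^{-1/2}$ in white noise. In our notation, they proved absolute continuity for $\kappa<1/2$ and singularity for $\kappa>1$. The value 1 is Kahane's threshold \cite{Kh}, and the view of chaos as the density of a randomized shift is due to Shamov \cite{Sh}. What Theorem \ref{thm3} adds is the convergence of the sampling problem in the whole range $\kappa<1$.
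\end{re}

\section{Proof of Theorem \ref{thm1}}\label{S5}

The proof rests on two propositions and a lemma, all proved in Section \ref{S6}. The first proposition bounds the likelihood ratio (\ref{4.1}).

\begin{pro}\label{pro2}
Let $\eps\in(0,1)$. Let $\tau$ have distinct coordinates and satisfy $\int gf_\tau<\infty$. There are $\lambda\in(0,1)$ and $C$ with the following property. If $\theta$ is small enough, $\ell\ge0$ and
\begin{equation}\label{5.1}
NI(x)\le\ell+(1-\eps)\|x\|\quad\mbox{for all }x,
\end{equation}
then $\lambda^{-1}\log E^\tau\bar Z_N^\lambda\le(1+\eps)\ell+C(1+N\theta^2)$.
\end{pro}

For $0<t\le1/2$ put $\bar\phi(t)=\sum_i(\phi_i(t)+\phi_i(-t))$. The second proposition approximates the alternative by a template.

\begin{pro}\label{pro3}
Let $0<\eps\le1/4$ and $\tau\in\T^k$. For all $N$, $\theta$ and $x$ there are a template $v$ and a number $M\ge0$ such that
$$0\le v\le(p_\tau-1)_+,\qquad\sup v\le C\theta\sum_i\bar\phi(e^{-x_i-1}),$$
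$$N\int H(v)\ge M\ge e^{-6\eps}NI(x)-\chi\|x\|-C(1+N\theta^2),$$
$$\log(2/\pi(v))\le\eps M+(1+\eps+\chi)\|x\|+C.$$
Here $C$ does not depend on $x$, and $\chi$ depends only on $\eps$. For regular poles one can take $\chi=\eps$.
\end{pro}

\begin{lm}\label{le1}
We have $\theta^2=o(I(\infty))$ and $N_n^*\theta^2=o(L)$. For each $\eps\in(0,1)$ and large $n$ there is $x=x(n)$ such that
$$N_n^*I(x)\ge(1-\eps)(L+\|x\|)\quad\mbox{and}\quad\max_i\theta\bar\phi(e^{-x_i-1})\le C.$$
\end{lm}

\noindent{\it Part (i).} Take $N=\lfloor(1-\eps)N_n^*\rfloor$. By (\ref{2.3}), condition (\ref{5.1}) holds with $\ell=(1-\eps)L$. By Fubini's theorem, Proposition \ref{pro2} applies to almost every $\tau$. Together with Lemma \ref{le1} it gives $\lambda^{-1}\log E^\tau\bar Z_N^\lambda\le(1-\eps^2+o(1))L$. Thus $P^\tau(\bar Z_N>y)\to0$ for $y=e^{(1-\eps^2/2)L}$. By dominated convergence,
$$\int E^\tau\psi\,d\tau=E_0\psi\bar Z_N\le\alpha y+\int P^\tau(\bar Z_N>y)\,d\tau\to0.$$
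If $N_n(\psi)\le N$ under $f_\tau$, then $E^\tau\psi\ge\beta$. Markov's inequality proves (i).\\

\noindent{\it Parts (ii) and (iii).} By Chebyshev's inequality, the power of $T$ tends to 1 whenever there are templates $v$ and numbers $M$ such that, under the alternative and for a fixed $\eps>0$,
\begin{equation}\label{5.2}
E\Lambda(v)\ge M,\qquad{\rm Var}\,\Lambda(v)\le CE\Lambda(v),\qquad L+\log(2/\pi(v))\le(1-\eps)M.
\end{equation}
The first two conditions hold if $0\le v\le(p-1)_+$, $\sup v\le C$ and $N\int H(v)\ge M$. Indeed,
$$E\Lambda(v)=N\int[(p-1-v)\log(1+v)+H(v)],$$
$${\rm Var}\,\Lambda(v)\le N\int[(p-1-v)\log^2(1+v)+(1+v)\log^2(1+v)].$$
All four terms are nonnegative, and each term in the second line is at most a constant times the term above it.

Take $x$ from Lemma \ref{le1}. Then $\theta^2=o(I(x))$. Let $A\ge1$ and let $N\ge AN_n^*$ be any sequence of sample sizes, so that $NI(x)\ge A(1-\eps)(L+\|x\|)\to\infty$. The template from Proposition \ref{pro3} is bounded, and $M\ge(e^{-6\eps}-o(1))NI(x)-\chi\|x\|$. Hence (\ref{5.2}) holds for large $n$ provided that
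$$(1-2\eps)(1-\eps)e^{-6\eps}A>1+\eps+2\chi.$$
As the sequence $N$ was arbitrary, $\limsup_nN_n(T)/N_n^*\le A$ for every such $A$. For regular poles take $\chi=\eps$ and let $\eps\to0$, which gives (ii). In general take $\eps=1/4$, which gives the first claim of (iii).

For the second claim we use the remark at the end of Section \ref{S6.4}. It provides a set $V$ of at most $Ce^{\|x\|}$ bounded functions, not depending on $\tau$. For each $\tau$ some $v\in V$ satisfies the first line of Proposition \ref{pro3} and $N\int H(v)\ge e^{-6\eps}NI(x)-CN\theta^2$. Reject $H_0$ when $\max_{v\in V}\Lambda(v)>L+\log|V|$. This test has level $\alpha$. The preceding argument, with $\chi=0$, shows that its power tends to 1 for $N\ge AN_n^*$, where $A$ may be taken arbitrarily close to 1 if $\eps$ is small. \hfill$\Box$

\section{Proofs of Propositions \ref{pro1}, \ref{pro2} and \ref{pro3}}\label{S6}

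\subsection{Auxiliary lemmas}\label{S6.1}

Put $H_0=H$ and, for $0<\mu\le1$,
$$H_\mu(u)=\mu^{-1}[(1+u)^{1+\mu}-1-(1+\mu)u].$$
Then $H_\mu(0)=H_\mu'(0)=0$ and $H_\mu''(u)=(1+\mu)(1+u)^{\mu-1}$. Hence $0\le H_\mu(u)\le2u^2$ for $u\ge-1/2$. For $u\ge0$ the value $H_\mu(u)$ increases with $\mu$, and
\begin{equation}\label{6.1}
H_\mu(u)\le(1+\mu)(1+u)^\mu H(u),\qquad H_\mu(zu)\le z^2H_\mu(u)\quad(z\ge1).
\end{equation}
Convexity and the last inequality give
\begin{equation}\label{6.2}
H_\mu(u+u')\le(1+\eta)H_\mu(u)+C_\eta u'^2,\qquad u,u'\ge0,\ \eta>0.
\end{equation}

Take $r<1$ for which all the $\phi_i$ satisfy (\ref{2.1}). Fix $\mu_0\in(0,1]$ with $\gamma=1-r(1+\mu_0)>0$. Let $t_\theta=\sup\{t:\theta\bar\phi(t)\ge1\}$. It is positive and tends to 0 with $\theta$. Write ${\bf1}=(1,\dots,1)$.

\begin{lm}\label{le2}
For small $\theta$, $0<\zeta\le1$ and $0<\delta\le1/2$,
\begin{equation}\label{6.3}
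\theta\bar\phi(\zeta t_\theta)\le C\zeta^{-r},\qquad\int_0^{\zeta t_\theta}H_{\mu_0}(\theta\bar\phi(t))\,dt\le C\zeta^\gamma t_\theta,
\end{equation}
\begin{equation}\label{6.4}
\delta H(\theta\bar\phi(\delta))\le CI(\log(2/\delta){\bf1}),\qquad t_\theta\le CI(\log(4/t_\theta){\bf1}).
\end{equation}
\end{lm}

\noindent{\bf Proof.} The first bound follows from (\ref{2.1}) and $\theta\bar\phi(2t_\theta)<1$. It implies the second, since $H_{\mu_0}(u)\le C(1+u)^{1+\mu_0}$. Some side of some pole is at least $\bar\phi(\delta)/(2k)$ on $(\delta/2,\delta]$. With (\ref{6.1}) this gives the third bound. The fourth is the case $\delta=t_\theta/2$. \hfill$\Box$\\

\noindent{\bf Proof of Lemma \ref{le1}.} For fixed $y$ we have $I(y{\bf1})/\theta^2\to\frac12\sum_i\int_{|t|>e^{-y}}\phi_i^2$. This limit is arbitrarily large for large $y$, which proves the first two statements.

Choose $x'$ with $N_n^*I(x')\ge(1-\eps/2)(L+\|x'\|)$. For a small fixed $\zeta$ put $x_i=\min\{x_i',-\log(\zeta t_\theta)\}$. By (\ref{6.3}), $\theta\bar\phi(e^{-x_i-1})$ is bounded. If $x\ne x'$, then $\|x\|\ge\log(1/t_\theta)$, and (\ref{6.3}), (\ref{6.4}) and (\ref{2.3}) give
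$$N_n^*(I(x')-I(x))\le C\zeta^\gamma N_n^*t_\theta\le C\zeta^\gamma(L+k\log(4/t_\theta))\le C\zeta^\gamma(L+\|x\|).$$
It remains to choose $\zeta$ with $C\zeta^\gamma\le\eps/2$. \hfill$\Box$\\

Suppose now that the $\tau_i$ are distinct. Fix $\Delta>0$ such that the arcs $|t-\tau_i|<\Delta$ are disjoint. Let $\Phi(t)=\phi_i(t-\tau_i)$ on the $i$th arc and $\Phi=0$ elsewhere. Then
\begin{equation}\label{6.5}
|f_\tau-1-\Phi|\le\eta\Phi+g+C_\eta.
\end{equation}
Since $p_\tau-1\ge-\theta$, inequalities (\ref{6.1}) and (\ref{6.2}) give, for $\theta\le1/2$ and $0\le\mu\le1$,
\begin{equation}\label{6.6}
H_\mu(p_\tau-1)\le(1+\eta)^3H_\mu(\theta\Phi)+C_\eta\theta^2(1+g)^2.
\end{equation}

\subsection{Proof of Proposition \ref{pro1}}\label{S6.2}

Let $D=\int p\log p=\int H(p-1)$. For $f=f_\tau$, (\ref{6.5}) also yields
$$(1-\eta)^2H(\theta\Phi)\le(1+\eta)H(p-1)+C_\eta\theta^2(1+g)^2.$$
Moreover $\int H(\theta\Phi)=I(\infty)+O(\theta^2)$ and $\theta^2=o(I(\infty))$. With (\ref{6.6}) this gives $D\sim I(\infty)$. Splitting each arc at $|t-\tau_i|=t_\theta$ and using (\ref{6.1}), (\ref{6.3}) and (\ref{6.4}), we get $\int H_{\mu_0}(\theta\Phi)\le CI(\infty)$. Since $p\log^2p\le CH_{\mu_0}(p-1)$ for $p\ge1/2$, it follows that $\int p\log^2p\le CD$.

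For $f\in L_2$, dominated convergence gives $D\sim\theta^2\|f-1\|_2^2/2$. Again $\int p\log^2p\le\int(p-1)^2\le CD$.

In both cases the log-likelihood ratio $S$ has mean $ND$ and variance at most $CND$ under the alternative. If $ND\ge(1+\eps)L$, the level $\alpha$ test $\{S>L\}$ has power tending to 1. If $ND\le(1-\eps)L$, every level $\alpha$ test has power at most $\alpha e^{(1-\eps/2)L}+P(S>(1-\eps/2)L)$, which tends to 0. \hfill$\Box$

\subsection{Proof of Proposition \ref{pro2}}\label{S6.3}

We split the integral (\ref{4.1}) according to how closely $\sigma$ approaches each true pole. On each part we compare $Z_\sigma$ with the true likelihood ratio from which small windows around the poles have been removed.

Below, $C_0$ denotes constants depending only on the model and $\tau$. Let $\eta\in(0,1)$, to be chosen at the end. Take $\zeta\le1/2$ with $\zeta^\gamma\le\eta$, so that also $\zeta^{1-r}\le\eta$. By (\ref{6.1}) and (\ref{6.3}) there is $\mu\in(0,\mu_0]$, not depending on $\theta$, such that
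\begin{equation}\label{6.7}
H_\mu(\theta\phi_i(t))\le(1+\eta)H(\theta\phi_i(t))\quad\mbox{for }|t|\ge\zeta t_\theta.
\end{equation}

\noindent{\it Step 1. Cells and windows.} For $j\in\{0,1,\dots\}^k$ let
$$A_j=\{\sigma\in\T^k:\ e^{-j_i-1}<\min_l|\sigma_l-\tau_i|\le e^{-j_i}\mbox{ for all }i\}.$$
These cells cover $\T^k$ up to a null set. The arcs $|t-\tau_i|\le e^{-j_i}$ with $e^{-j_i}<\Delta$ are disjoint, and each must contain a coordinate of $\sigma$. Hence $A_j$ has measure at most $C_0e^{-\|j\|}$.

Fix $j$ and put $\delta_i=e^{-j_i-2}$ and $R=\ell+\|j\|+1$. Call $i$ {\it coarse} if $\delta_i>t_\theta$ and {\it fine} otherwise. By (\ref{6.4}), (\ref{5.1}) and the inequality $H(u)\ge u^2/4$ on $[0,1]$,
\begin{equation}\label{6.8}
N\theta^2\delta_i\bar\phi^2(\delta_i)\le C_0R\quad(i\mbox{ coarse}),\qquad Nt_\theta\le C_0R\quad(\mbox{if some $i$ is fine}).
\end{equation}
Let $W$ be the union of the windows $W_i=\{t:|t-\tau_i|\le\zeta\delta_i\}$ over coarse $i$. Put
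$$\Lambda=\Lambda((p_\tau-1){\bf1}_{W^c}),\qquad Y=e^{-\Lambda}\int_{A_j}Z_\sigma\,d\sigma.$$

\noindent{\it Step 2. The mean of $Y$.} By independence,
\begin{align*}
E^\tau Z_\sigma e^{-\Lambda}&=\Big(1+\int_Wp_\sigma(p_\tau-1)\Big)^N\exp\Big\{-N\int_W(p_\tau-1)\Big\}\\
&\le\exp\Big\{N\int_W(p_\sigma-1)(p_\tau-1)\Big\}\le\exp\Big\{N\theta^2\Big(1+\int_Wf_\sigma f_\tau\Big)\Big\}.
\end{align*}
If $\sigma\in A_j$ and $t\in W_i$, then $|t-\sigma_l|\ge\delta_i$ for all $l$. Thus $f_\sigma\le g+C_0+2\bar\phi(\delta_i)$ on $W_i$. By the Schwarz inequality, monotonicity of the poles and (\ref{2.1}),
$$\int_{W_i}f_\tau\le C_0\sqrt{\zeta\delta_i}+2\int_0^{2\zeta\delta_i}\bar\phi\le C_0\sqrt{\zeta\delta_i}+C_0\zeta^{1-r}\delta_i\bar\phi(\delta_i).$$
Now use $\int gf_\tau<\infty$ and $\sqrt{\zeta\delta_i}\,\bar\phi(\delta_i)\le1+\zeta\delta_i\bar\phi^2(\delta_i)$. We get $\int_{W_i}f_\sigma f_\tau\le C_0+C_0\eta\delta_i\bar\phi^2(\delta_i)$. By (\ref{6.8}),
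\begin{equation}\label{6.9}
\log E^\tau Y\le-\|j\|+C_0\eta R+C_0(1+N\theta^2).
\end{equation}

\noindent{\it Step 3. An exponential moment of $\Lambda$.} Again by independence and $1+y\le e^y$,
$$\log E^\tau e^{\mu\Lambda}\le N\int_{W^c}[p_\tau^{1+\mu}-p_\tau-\mu(p_\tau-1)]=\mu N\int_{W^c}H_\mu(p_\tau-1).$$
Put $x_i=-\log(\zeta\delta_i)$. On the $i$th arc apply (\ref{6.7}) where $|t-\tau_i|>\zeta\max\{\delta_i,t_\theta\}$. For coarse $i$ the rest of the arc lies in $W$. For fine $i$ apply (\ref{6.3}) and (\ref{6.8}) to the rest. This gives
$$N\int_{W^c}H_\mu(\theta\Phi)\le(1+\eta)NI(x)+C_0\eta R.$$
Since $\|x\|=\|j\|+k(2-\log\zeta)$, (\ref{6.6}) and (\ref{5.1}) imply
\begin{equation}\label{6.10}
\mu^{-1}\log E^\tau e^{\mu\Lambda}\le\ell+(1-\eps)\|j\|+C_0\eta R+C_\eta(1+N\theta^2).
\end{equation}

\noindent{\it Step 4. Summation.} Let $\lambda=\mu/(1+\mu)$. By H\"older's inequality, $E^\tau(Ye^\Lambda)^\lambda\le(E^\tau Y)^\lambda(E^\tau e^{\mu\Lambda})^{\lambda/\mu}$. Add (\ref{6.9}) and (\ref{6.10}), and choose $\eta$ so small that the total coefficient of $R$ is at most $\eps/2$. Then
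$$\lambda^{-1}\log E^\tau\Big(\int_{A_j}Z_\sigma\,d\sigma\Big)^\lambda\le(1+\eps)\ell-\frac\eps2\|j\|+C(1+N\theta^2),$$
with $C$ independent of $j$. The function $y^\lambda$ is subadditive and $\sum_je^{-\lambda\eps\|j\|/2}<\infty$. Summing over $j$ ends the proof. \hfill$\Box$

\subsection{Proof of Proposition \ref{pro3}}\label{S6.4}

Let $c_\eps$ be such that $\log(1/w_m)\le\eps m+c_\eps$ for all $m$. For arbitrary poles take a rational $b\in[\eps/2,\eps]$. For regular poles take an integer $b\ge2(c_\eps+1)/\eps$. We shall obtain the assertion with $\chi=2(c_\eps+1)/b$.

Choose a rational $t_0\le1/4$ so small that $f_i-1\ge e^{-\eps}\phi_i$ for $|t|\le2t_0$ on all nonzero sides. On a zero side we use the empty flank. Consider a nonzero side of $\phi_i$, written as $\phi(t)$, $t>0$, and take $J=\lceil x_i/b\rceil$ blocks. We claim that for a suitable $\rho$ there is, on each block, a number $h$ with
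\begin{equation}\label{6.11}
e^{-2\eps}\theta\phi(e^{2\eps}t)\le ht^{-\rho}\le e^{-\eps}\theta\phi(e^\eps t).
\end{equation}
For arbitrary poles take $\rho=0$ and $h=e^{-\eps}\theta\phi(e^\eps t')$, where $t'$ is the right end of the block. If $\phi$ is regularly varying with index $-r'$, take a rational $\rho\in[0,1)$ with $|\rho-r'|b\le\eps/2$. Decrease $t_0$ if necessary. By the uniform convergence theorem \cite[Theorem 1.2.1]{BGT}, $t^\rho\phi(e^\eps t)$ then varies by a factor at most $e^\eps$ on each block. Let $h$ be $e^{-\eps}\theta$ times its infimum there. In both cases (\ref{6.11}) follows from the monotonicity of $\phi$.

On each block take the piece of energy $m_j=\lfloor N\int H(ht^{-\rho})\,dt\rfloor$. It does not exceed $ht^{-\rho}$. By (\ref{6.11}), (\ref{6.1}) and a change of variables,
$$\sum_jm_j\ge e^{-6\eps}N\int_{e^{-x_i}<t\le1/2}H(\theta\phi(t))\,dt-CN\theta^2-J.$$
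The term $CN\theta^2$ accounts for the range $t>t_0$, where $\phi$ is bounded. The resulting flank vanishes for $t\le t_0e^{-x_i-b}$. By (\ref{2.1}) it is at most $C\theta\bar\phi(e^{-x_i-1})$.

Choose $d$ with $2^d\le Ce^{x_i}$ and $2^{-d}\le\eps t_0e^{-x_i-b}$. Centre the two flanks at a multiple $\sigma_i$ of $2^{-d}$ nearest to $\tau_i$. On the support of this spike, $t-\tau_i$ and $t-\sigma_i$ have the same sign and $|t-\tau_i|\le e^\eps|t-\sigma_i|\le2t_0$. By (\ref{6.11}) the spike is at most $\theta(f_i(t-\tau_i)-1)_+$.

Let $v$ be the sum of the $k$ spikes and $M$ the sum of all energies. Since $\sum_i(y_i-1)_+\le(\sum_iy_i-1)_+$ for $y_i\ge0$, we have $v\le(p_\tau-1)_+$. Since $H$ is superadditive on $[0,\infty)$, we have $N\int H(v)\ge M$. There are at most $2\|x\|/b+2k$ blocks in all, which gives the lower bound for $M$. The flanks contribute at most $\eps M+2(c_\eps+\eps)\|x\|/b+C$ to $\log(2/\pi(v))$. The centres contribute at most $(1+\eps)\|x\|+C$. \hfill$\Box$\\

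If $\theta$ and the $f_i$ are known, no rounding is needed. In place of a flank use $e^{-\eps}\theta\phi(e^\eps t)$ on $(t_0e^{-x_i},t_0]$, and let the centres run over the same grids. The resulting sums form the set $V$ used in Section \ref{S5}.

\section{Proof of Theorem \ref{thm2}}\label{S7}

Always $N_n(T)\ge N_n(NP)$. For (i) and (ii) it is therefore enough to verify (\ref{5.2}) for any fixed $A>1$ and any sequence $N\ge AN_n(NP)$.\\

\noindent{\it Part (i).} Put $c=\|f-1\|_2$, $a=(f-1)/c$ and $Q=N\theta^2c^2/2$. By Proposition \ref{pro1}, $Q\ge(A-o(1))L$. Fix $l$ with $\|a_l-a\|_2^2\le\eps$, and take $v=a_l\sqrt{m/N}$ with $m=\lfloor2Q\rfloor$. Then $\sqrt{m/N}\sim c\theta\to0$. By Taylor's formula,
$$E\Lambda(v)=N\int[(p-1)\log(1+v)+\log(1+v)-v]=Q(1-\|a_l-a\|_2^2+o(1)).$$
Also ${\rm Var}\,\Lambda(v)=O(Q)$ and $\log(2/\pi(v))=O(\log Q)$. So (\ref{5.2}) holds for small $\eps$.\\

\noindent{\it Part (ii).} Put $Q=NI(\infty)$, so that again $Q\ge(A-o(1))L$. Take $t_0$ as in Section \ref{S6.4}, a number $\zeta\in(0,1)$, a rational $\rho\in[r,1)$, and $l=\lceil\zeta N\theta^{1/r}\rceil$. Consider
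$$u_\pm(t)=e^{-\eps}c_\pm\theta(l/N)^{\rho-r}t^{-\rho},\qquad l/N<t\le t_0.$$
We have $u_\pm(t)\le e^{-\eps}c_\pm\theta t^{-r}$. Hence these functions are uniformly bounded and $u_\pm(t)\le(p(\pm t)-1)_+$.

If $r>1/2$, then $l/N\sim\zeta\theta^{1/r}$ by (\ref{2.5}), and
$$\theta^{-1/r}\int H(u_\pm)\to\int_\zeta^\infty H(e^{-\eps}c_\pm\zeta^{\rho-r}y^{-\rho})\,dy.$$
Choose $\zeta$ small and then $\rho$ close to $r$. If $r=1/2$, take $\rho=1/2$. Then $\zeta\theta^2\le l/N\le C\theta^2\log(1/\theta)$, so that $\int H(u_\pm)=(e^{-2\eps}c_\pm^2+o(1))\theta^2\log(1/\theta)$. In both cases $\int H(u_+)+\int H(u_-)\ge e^{-3\eps}I(\infty)$ for large $n$.

Round the two energies down and centre the spike at 0. Its total energy satisfies $e^{-3\eps}Q-2\le M\le Q$. Since $l=O(Q)$, its penalty is $O(\log Q)$. So (\ref{5.2}) holds for small $\eps$.\\

\noindent{\it Part (iii).} Let $h_n=\frac12\int(\sqrt p-1)^2$. As $f\notin L_2$, Fatou's lemma gives $h_n/\theta_n^2\to\infty$. Both error probabilities of the test $\{\prod_lp(X_l)\ge1\}$ are at most $e^{-Nh_n}$. Hence $N_n(NP)=o(L_n/\theta_n^2)$. Choose integers $M_n$ and $m_n\to\infty$ such that $N_n(NP)=o(M_n)$ and $2^{m_n}M_n\theta_n^2\le L_n/2$ for large $n$.

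Let $\psi_n$ be the critical function of $\psi$ for the sample size $M_n$. Let $\psi_n'$ be its conditional expectation under $H_0$ given the first $D_n$ binary digits of every observation. For fixed $n$ we have $E_0|\psi_n'-\psi_n|\to0$ as $D_n\to\infty$. The likelihood ratios of all rearrangements of $f$ have the same law under $H_0$, so they are uniformly integrable. We can therefore fix $D_n$ so that the powers of $\psi_n$ and $\psi_n'$ differ by at most $1/n$ under every rearrangement.

Choose integers $d_1<d_2<\dots$ with $d_{m+1}>D_n$ for each of the finitely many $n$ such that $m_n=m$. Let $\Psi(t)$ be the number whose $m$th binary digit is the $d_m$th digit of $t$. The map $\Psi$ preserves $P_0$, so $f^*=f\circ\Psi$ is a rearrangement of $f$.

The first $D_n$ digits of $t$ contain at most $m_n$ digits of $\Psi(t)$ and are independent of the others. Thus the conditional expectation of $f^*$ given these digits is a density bounded by $2^{m_n}$. By the Schwarz inequality, the power of $\psi_n'$ under $1-\theta_n+\theta_nf^*$ is at most
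$$\big[\alpha_n(1+2^{m_n}\theta_n^2)^{M_n}\big]^{1/2}\le e^{-L_n/4}\to0.$$
Consequently $N_n(\psi)>M_n$ for large $n$. \hfill$\Box$

\section{Proof of Theorem \ref{thm3}}\label{S8}

Let $\kappa>1$ and choose $A>1$ with $A^2<\kappa$. For fixed $x$ we have $NI(x)\to\frac12s^2\int_{|t|>e^{-x}}\phi^2$. So there is a sequence $x\to\infty$ along which $NI(x)\ge A^2x$. For $L=(A-1)x$ we get $N\ge AN_n^*$. The last test constructed in Section \ref{S5} then has level $e^{-L}\to0$ and power tending to 1 for each $\tau$. Its power averaged over $\tau$ tends to 1, and hence so does $\beta_N(\alpha)$.

Now let $\kappa<1$. We first approximate $\bar Z_N$ in $L_2$ for weak signals and then extend the approximation by analytic continuation. Noise operators have been used to go beyond the $L_2$ range for directed polymers by Junk \cite{Ju}. We need the following result of Stein \cite[Ch.\ III, Theorem 1 and its proof]{St}.\\

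\noindent{\bf Theorem A.} {\it Let $U_z$, $z\ge0$, be a strongly continuous semigroup of self-adjoint Markov operators on $L_2$ of a probability space, and let $1<q\le2$. Then $U_z$, defined for complex $z$ by the spectral theorem, is a contraction in $L_q$ whenever $|\arg z|<\pi(1-1/q)$.}\\

\noindent{\it Step 1. A moment bound.} Write $\bar Z_N(\vartheta)$ for (\ref{4.1}) with $\vartheta$ in place of $\theta$. Take $z_0>0$ with $\kappa e^{2z_0}<1$ and put $\theta'=e^{z_0}\theta$. Since $H(u)\le u^2/2$ for $u\ge0$, condition (\ref{5.1}) holds for $\theta'$ and large $N$, with fixed $\ell$ and $\eps$. By rotation invariance and Proposition \ref{pro2}, with $q=1+\lambda$,
$$E_0\bar Z_N(\theta')^q=E^\tau\bar Z_N(\theta')^\lambda\le C,$$
where $E^\tau$ also refers to $\theta'$.

Let $F_m$ be the Fej\'er kernel of degree $m$. Define $\bar Z_{N,m}$ as $\bar Z_N$, with $f*F_m$ in place of $f$. It is the convolution of $\bar Z_N$ with $F_m$ in every variable. Hence $D_{N,m}=\bar Z_N(\theta')-\bar Z_{N,m}(\theta')$ is bounded in $L_q$, uniformly in $m$ and large $N$.\\

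\noindent{\it Step 2. Weak signals.} As $\kappa<\infty$, we have $\int_{|u|>\delta}\phi^2\le C\log(1/\delta)$ for $\delta\le1/2$. By monotonicity also $\delta\bar\phi^2(\delta)\le C\log(1/\delta)$. Take $\delta=|t|/2$. Apply the Schwarz inequality where $|u|$ and $|u+t|$ exceed $\delta$, and (\ref{2.1}) elsewhere. This gives
$$\int\phi(u)\phi(u+t)\,du\le\int_{|u|>\delta}\phi^2+2\bar\phi(\delta)\int_0^\delta\bar\phi\le C\log(1/|t|).$$
The same bound follows for $\int|a(u)a(u+t)|\,du$, where $a=f-1$. Therefore the functions $B_d(y_1,\dots,y_d)=\int\prod_la(y_l-\tau)\,d\tau$ satisfy
$$\|B_d\|_2^2\le\int(C\log(1/|t|))^d\,dt\le C_1^dd!.$$
They have mean zero in each variable. Expanding the product in (\ref{4.1}) thus gives orthogonal terms, and
$$E_0(\bar Z_N(\vartheta)-\bar Z_{N,m}(\vartheta))^2\le\sum_{d\ge1}\frac{(N\vartheta^2)^d}{d!}\|B_d-B_d*F_m^{\otimes d}\|_2^2.$$
By dominated convergence this tends to 0 as $m\to\infty$, uniformly over $N\vartheta^2\le1/(2C_1)$.\\

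\noindent{\it Step 3. Continuation.} Let $U_z$ be the semigroup which, independently for each observation, keeps it with probability $e^{-z}$ and otherwise replaces it by a new uniform one. Then
$$U_zD_{N,m}=\bar Z_N(e^{-z}\theta')-\bar Z_{N,m}(e^{-z}\theta').$$
Let $N,m\to\infty$ in any way, and let $S$ be the sign of $U_{z_0}D_{N,m}$. The functions $z\mapsto E_0(S\,U_zD_{N,m})$ are polynomials in $e^{-z}$. By Step 1 and Theorem A they are uniformly bounded in a sector around the positive half-line. By Step 2 they tend to 0 for all large real $z$. By Vitali's theorem they tend to 0 at $z_0$. Thus
\begin{equation}\label{8.1}
\lim_{m\to\infty}\limsup_{N\to\infty}E_0|\bar Z_N(\theta)-\bar Z_{N,m}(\theta)|=0.
\end{equation}

\noindent{\it Step 4. The limit.} For fixed $m$ the function $a*F_m$ is a trigonometric polynomial. Expand the logarithm of the product defining $\bar Z_{N,m}$ to second order, uniformly in $\tau$. The central limit theorem and the law of large numbers for finitely many empirical Fourier coefficients show that $\bar Z_{N,m}$ converges in distribution to $\M_m'$, jointly for finitely many $m$. Here $\M_m'$ is defined as $\M_m$, with $\hat f(l)$ multiplied by $1-l/(m+1)$.

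By (\ref{8.1}) and Fatou's lemma, $\M_m'$ is a Cauchy sequence in $L_1$. Its limit $\M'$ has mean 1, and by (\ref{8.1}) $\bar Z_N$ converges to $\M'$ in distribution. For each $l$,
$$E(\M'\mid\xi_1,\dots,\xi_l)=\lim_{m\to\infty}E(\M_m'\mid\xi_1,\dots,\xi_l)=\M_l.$$
Hence $\M'=\M$.

By the Neyman-Pearson lemma, $\beta_N(\alpha)=\inf_{y>0}\{\alpha y+E_0(\bar Z_N-y)_+\}$. Since $E_0\bar Z_N=E\M$, convergence in distribution implies $E_0(\bar Z_N-y)_+\to E(\M-y)_+$ uniformly in $y$. This gives the stated limit.

Finally, $\{\M=0\}$ is a tail event and $E\M=1$, so $\M>0$ almost surely. Therefore $\alpha y+E(\M-y)_+=1+\alpha y-E\min\{\M,y\}<1$ for small $y>0$. \hfill$\Box$

\end{document}
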